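# A Distribution-Free Kolmogorov-Smirnov-Type Test for Dependently Double-Truncated Data with Unknown Birth Distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** Toparkus and Weißbach (2025) derive the weak limit of a Kolmogorov-Smirnov process for double-truncated lifespans that depend on the birthdate through a copula. Their birth distribution is known, and their limit depends on the model. We allow every continuous birth distribution and first extend their limit theorem to this larger hypothesis. We then turn the $m$ observations, without randomization or smoothing, into $m-o(m)$ pseudo-observations. These are independent and uniform up to a total variation error of order $m^{-1/4}$, apart from logarithms, uniformly over all birth distributions. Critical values are therefore free of the model. The resulting test is consistent, and the transformation loses no local power. The exponential distribution with the Farlie-Gumbel-Morgenstern copula serves as the example.

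## 1 Introduction

Registers that record only the deaths of a fixed period produce double-truncated lifespans. For independent truncation, see Efron and Petrosian (1999). Copula models for dependent truncation are studied by Chaieb et al. (2006) in the one-sided case and by Moreira et al. (2021) in the two-sided case.

In our design, units are born in a period of length $G$, and deaths are recorded during the following $s$ years. A unit with lifespan $X$, and with age $T$ when recording starts, is seen if $T\le X\le T+s$. Toparkus and Weißbach (2025), abbreviated TW, test a parametric lifespan distribution together with a parametric copula for $(X,T)$. Their Theorem 1 gives the Gaussian limit of the Kolmogorov-Smirnov (KS) process with estimated parameter and estimated latent sample size. The distribution $F^T$ of $T$ is taken as known, and the limit has to be simulated for each model. TW point out that their rejection for German enterprises might be caused by a wrong $F^T$.

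We leave $F^T$ unspecified and prove three results.

- Theorem 1 extends the theorem of TW to unknown $F^T$. Consistency and asymptotic linearity of the estimator are proved along the way.
- Theorem 2, the main result, gives a limit free of the model. It holds in total variation for a whole pseudo-sample, has a rate, and is uniform in $F^T$.
- Theorem 3 shows consistency, and that tests based on the pseudo-sample attain the semiparametric power envelope in each direction.

In exchange, we need the two conditions of Section 2, which ask for more smoothness than TW do. Both of their worked models satisfy them.

Among related tests, Emura and Konno (2012) treat fully parametric dependent left truncation. Escanciano and de Uña-Álvarez (2026) allow an unknown truncation distribution, but assume independence, so that conditioning on $T$ removes $F^T$. Under a copula, $F^T$ stays in the conditional law, and its estimation error matters in infinitely many directions. Moreira et al. (2021) estimate unknown margins under dependence and assess the estimators by simulation. Bickel et al. (2006) give a general bootstrap framework for semiparametric hypotheses.

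Our construction borrows from recursive residuals (Brown et al., 1975), sequential probability integral transforms (O'Reilly and Quesenberry, 1973; Dawid, 1984), the filter of Kalman (1960) and the innovation transform of Khmaladze (1981). The latter gives distribution-free weak limits for conditional models (Bai, 2003; Delgado and Stute, 2008), for errors in nonparametric regression (Khmaladze and Koul, 2009) and for copulas with parametric margins (Can et al., 2020). Total variation guarantees for arbitrary statistics are obtained through resampling by Barber and Janson (2022) and Xie and Huang (2025). None of these works treats dependent truncation with unknown $F^T$.

Section 2 states the model, and Section 3 computes the statistic. Sections 4 and 5 derive its distribution under the hypothesis and under alternatives. Section 6 treats the exponential distribution.

## 2 Population model, sampling design and hypothesis

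The latent sample consists of $n$ independent pairs with distribution function $C_\theta(F^X_\theta(x),F^T(t))$. The vector $\theta\in\Theta\subset\mathbb R^p$ collects the parameters of lifespan and copula, and $F^T$ is a continuous distribution function on $[0,G]$. With copula density $c_\theta$, the density of $X$ given $T=t$ is $f_\theta(x\mid F^T(t))$, where
$$f_\theta(x\mid v):=f^X_\theta(x)\,c_\theta(F^X_\theta(x),v).$$
A pair is observed if it lies in $D=\{0<t\le x\le t+s,\ t\le G\}$, which has probability $\alpha_0$. We condition on the number $m$ of observed pairs. They are then i.i.d., and $n$ plays no further role. We sort them so that $T_1<\dots<T_m$ and put $Y_j:=X_j-T_j$.

For $z=(v,\theta)$ and $0\le y\le s$, define
$$a(t,z):=\Big(\int_t^{t+s}f_\theta(x\mid v)\,dx\Big)^{-1},\qquad q(y\mid t,z):=a(t,z)f_\theta(t+y\mid v).$$
Let $Q$ be the distribution function of $q$. Given all ages, the $Y_j$ are independent with densities $q(\cdot\mid T_j,F^T(T_j),\theta_0)$. We assume:

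**(A1)** $\Theta$ is compact and convex. The map $(x,v,\theta)\mapsto f_\theta(x\mid v)$ is positive and twice continuously differentiable on $[0,G+s]\times[0,1]\times\Theta$.

**(A2)** For each $t\in[0,G]$, the family $\{q(\cdot\mid t,0,\theta):\theta\in\Theta\}$ is identifiable and has nonsingular Fisher information.

Neither assumption involves $F^T$. The true $\theta_0$ lies in a fixed compact set $\Theta_0$ in the interior of $\Theta$. We test

$H_0$: the law of an observed pair is generated by some $\theta_0$ and some continuous $F^T$,

against the alternative $H_1$ that $T$ is continuously distributed and no $\theta\in\Theta$ and $F^T$ generate this law.

The score on the uniform scale and its information matrix are
$$\sigma(u\mid t,z):=\nabla_z\log q(y\mid t,z)\big|_{y=Q^{-1}(u\mid t,z)},\qquad I(t,z):=\int_0^1\sigma\sigma^\top du.$$
By (A1), $\sigma$ is bounded and Lipschitz in $(u,t,z)$, and $\int\sigma\,du=0$. If $Y$ has density $q(\cdot\mid t,z)$, Taylor's formula shows that $Q(Y\mid t,\bar z)$ has density
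$$1+(z-\bar z)^\top\sigma(u\mid t,\bar z)+O(|z-\bar z|^2).\tag{1}$$

The distribution function $H$ of an observed age satisfies
$$dF^T(t)=\alpha_0\,a(t,F^T(t),\theta_0)\,dH(t).\tag{2}$$
We discretize this equation, in the spirit of the weighting equations of Moreira et al. (2021). Call $d=(t_1,\dots,t_m;\theta)\in[0,G]^m\times\Theta$ a *design*, and let $\alpha,v_0,\dots,v_m$ solve
$$v_j=\frac\alpha m\sum_{i\le j}a(t_i,v_{i-1},\theta),\qquad v_0=0,\quad v_m=1.\tag{3}$$
Put $z_j:=(v_j,\theta)$, $a_j:=a(t_j,z_{j-1})$, $\sigma_j:=\sigma(\cdot\mid t_j,z_j)$ and $I_j:=I(t_j,z_j)$. For the design $(T_1,\dots,T_m;\theta)$ we write $v_j(\theta)$ and $z_j(\theta)$. The estimator based on the first $k$ lifespans is a measurable choice of
$$\hat\theta_k\in\arg\max_{\theta\in\Theta}\sum_{j\le k}\log q(Y_j\mid T_j,z_j(\theta)).\tag{4}$$
Let $\hat\alpha$ solve (3) at $\hat\theta_m$. With estimated $F^T$, the process of TW becomes a conditional Kolmogorov process in the sense of Andrews (1997):
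$$\mathbb T_m(x,t):=\sqrt{\hat\alpha/m}\sum_{j:\,T_j\le t}\big\{1(X_j\le x)-Q(x-T_j\mid T_j,z_j(\hat\theta_m))\big\}.\tag{5}$$

Constants $c,C>0$ and those in $O(\cdot)$ depend only on the model and $\Theta_0$, never on $F^T$. We assume that $m$ exceeds such a constant and that $m/\log m\le k\le m$. The symbol $\tilde O(x)$ means $O(x)$ times a fixed power of $\log m$. "With high probability" (w.h.p.) means with probability $1-\tilde O(m^{-1/2})$. Bounds involving an index are uniform in that index.

## 3 Computation of the test statistic

We describe the estimation error by a Gaussian vector and predict it sequentially. For a forcing term $\omega\in\mathbb R^m$ and $\Delta\in\mathbb R^p$, the linearization of (3) is
$$\delta_j=\frac1m\sum_{i\le j}\big\{\alpha\nabla_za(t_i,z_{i-1})^\top(\delta_{i-1},\Delta)+\gamma a_i\big\}+\omega_j,\qquad\delta_0=\delta_m=0,\tag{6}$$
with unknowns $(\delta_j)$ and $\gamma\in\mathbb R$. Define
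$$L_j(\omega,\Delta):=(\delta_j,\Delta),\qquad B_j\Delta:=L_j(0,\Delta),\qquad J:=\sum_{j\le k}B_j^\top I_jB_j.$$
Designs are compared by $\|d-d'\|:=|\theta-\theta'|+m^{-1}\sum_j|t_j-t_j'|$. All lemmas are proved in Appendix A.

**Lemma 3.1.** *Under (A1) and (A2), the following holds for every design.*

*(a) Problems (3) and (6) have unique solutions, and $|L_j(\omega,\Delta)|\le C(\|\omega\|_\infty+|\Delta|)$.*

*(b) Let $\alpha'\in(0,1]$, $\theta'\in\Theta$ and $V_j\in[0,1]$ satisfy $V_0=0$, $V_m=1$ and $V_j=\frac{\alpha'}m\sum_{i\le j}a(t_i,V_{i-1},\theta')+\omega_j$. Put $e=\|\omega\|_\infty+|\theta'-\theta|$. Then $|\alpha'-\alpha|+|V_j-v_j|\le Ce$ and*
$$(V_j,\theta')-z_j=L_j(\omega,\theta'-\theta)+O(e^2).$$

*(c) The quantities $\alpha$, $z_j$ and the operators $L_j$ are $C$-Lipschitz in the design.*

*(d) $J\ge ck\,\mathrm{Id}$.*

Let $\varepsilon_1,\dots,\varepsilon_m\sim\mathcal N(0,1)$ and $N\sim\mathcal N(0,J)$ be independent. Define a Gaussian vector $\zeta$ by
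$$\omega_j=\frac\alpha m\sum_{i\le j}a_i\varepsilon_i,\qquad\zeta_j=L_j(\omega,\Delta),\qquad\sum_{j\le k}B_j^\top I_j\zeta_j=-N.\tag{7}$$
The last equation determines $\Delta$. Only the covariance matrix $\Sigma$ of $(\zeta_j)_{j>k}$ is used, so nothing is simulated. Put
$$\Sigma^{(j)}:=(\mathrm{Id}+\Sigma\mathbf I_j)^{-1}\Sigma,\qquad\mathbf I_j:=\mathrm{diag}(I_{k+1},\dots,I_j,0,\dots,0),$$
and denote the blocks of $\Sigma^{(j)}$ by $\Sigma^{(j)}_{il}$. For $u=(u_j)_{j>k}$, define the predictor
$$\eta_j(u):=\sum_{k<i<j}\Sigma^{(i)}_{ji}\sigma_i(u_i).\tag{8}$$

---
**Algorithm 1:** Pseudo-observations and KS statistic

1. Choose $k<m$, for instance $k=\lceil m/\log m\rceil$, and compute $\hat\theta_k$.
2. Solve (3) for the design $d=(T_1,\dots,T_m;\hat\theta_k)$, and put $\bar U_j:=Q(Y_j\mid T_j,z_j)$.
3. For $j=k+1,\dots,m$, compute $\eta_j=\eta_j(\tilde U)$ and
$$\tilde U_j:=\bar U_j+\eta_j^\top\int_0^{\bar U_j}\sigma_j(u)\,du.$$
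If $\|\eta_j^\top\sigma_j\|_\infty>m^{-1/4}$, put $\tilde U_j:=\bar U_j$ instead.
4. Return the supremum $\|\mathbb K_m\|$ over $[0,1]^2$ of the absolute value of
$$\mathbb K_m(r,u):=(m-k)^{-1/2}\sum_{k<j\le k+r(m-k)}\{1(\tilde U_j\le u)-u\}.$$
---

In step 4, only the points $u=\tilde U_j$ and their left limits need to be evaluated. The large matrices need not be formed either. Let $y_j$ solve the recursion (6) with $\gamma=0$, $\Delta=0$ and no end condition. Then $\zeta_j$ is a linear function of $(y_j,y_m,\Delta)$, which is a Gauss-Markov chain for $j\ge k$. Hence (8) is a Kalman predictor with a state of dimension $p+2$ and innovations $\sigma_i(\tilde U_i)$.

## 4 Distribution of the test statistic under $H_0$

### 4.1 Estimation of $\theta_0$ and $F^T$

Let $\tau$ be the quantile function of $H$ and $v(r):=F^T(\tau(r))$. By (2), $v$ is the integral of
$$v'(r):=\alpha_0\,a(\tau(r),v(r),\theta_0).$$
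Since $\tau$ is monotone, $v'$ has total variation at most $C$. This is the source of the uniformity in $F^T$. Put
$$R_j:=H(T_j),\qquad V_j:=v(R_j),\qquad U_j:=Q(Y_j\mid T_j,V_j,\theta_0).$$
The $R_j$ are uniform order statistics, with empirical distribution function $\Gamma_m$. The $U_j$ are i.i.d. uniform and independent of them. Let
$$\omega(r):=-\int_{(0,r]}v'\,d(\Gamma_m-\mathrm{id}),\qquad\Delta:=\theta_0-\hat\theta_k,\qquad\xi_j:=(V_j,\theta_0)-z_j(\hat\theta_k).$$
Inside $L_j$, the function $\omega$ stands for the vector of values $\omega(i/m)$. A superscript $\circ$ refers to the nonrandom design $d^\circ$ with $t_j^\circ=\tau(j/m)$ and parameter $\theta_0$.

**Lemma 4.1.** *Under (A1), (A2) and $H_0$, the following holds w.h.p.*

*(a) $\|d-d^\circ\|+|\xi_j|+|\alpha-\alpha_0|=\tilde O(m^{-1/2})$ and $\sum_j|T_j-t_j^\circ|^2=\tilde O(m^{1/2})$.*

*(b) With $S:=\sum_{j\le k}B_j^{\circ\top}\sigma_j^\circ(U_j)$,*
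$$\xi_j=L_j^\circ(\omega,\Delta)+\tilde O(m^{-3/4}),\qquad\sum_{j\le k}B_j^{\circ\top}I_j^\circ\xi_j=-S+\tilde O(m^{1/4}).$$

*(c) On an extended probability space, $\xi_j=\zeta_j^\circ+\tilde O(m^{-3/4})$, where $\zeta^\circ$ has exactly the law (7) for $d^\circ$. The $\sigma$-field $\mathcal F$ generated by $\zeta^\circ$, all $R_j$ and $U_1,\dots,U_k$ is independent of $(U_j)_{j>k}$.*

### 4.2 Limit theorem for the plug-in process

Fix $(\theta_0,F^T)$. Write $\sigma(r,u)$ and $I(r)$ for score and information at $(\tau(r),v(r),\theta_0)$. With $a$ evaluated along the same path, the continuous version of (6) is
$$\delta(r)=\int_0^r\{\alpha_0\nabla_za^\top(\delta,\Delta)+\gamma a\}\,dy+\omega(r),\qquad\delta(1)=0.\tag{9}$$
For $b\in L^2[0,1]$ and forcing $\int_0^rv'b\,dy$, write its solution as
$$(\delta(r),\Delta)=:M(r)(b,\Delta)=\langle\kappa_r,b\rangle+B(r)\Delta.$$
This defines $\kappa_r\in L^2[0,1]^{p+1}$ and the matrix $B(r)$.

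Let $L_0^2$ be the space of centred functions in $L^2([0,1]^2)$, and put $\mathbb G_m(h):=m^{-1/2}\sum_jh(R_j,U_j)$. Each $h\in L^2_0$ splits orthogonally as $h=b(r)+g(r,u)$, with $g$ in $\mathcal H:=\{g:\int g(r,u)\,du=0\}$. Put $[g,\sigma](r):=\int g(r,u)\sigma(r,u)\,du$. The operator $\mathcal S:L_0^2\to\mathcal H$ and its adjoint are
$$\mathcal Sh:=g-\sigma(r,u)^\top\langle\kappa_r,b\rangle,\qquad\mathcal S^*g=g-\int_0^1[g,\sigma](r)^\top\kappa_r\,dr.$$

**Lemma 4.2.** *The functions $\kappa_r$ are centred, and their suprema and total variations are at most $C$. W.h.p., for $|r-j/m|\le1/m$,*
$$\sqrt m\,\xi_j=-\mathbb G_m(\kappa_r)+B(r)\sqrt m\,\Delta+\tilde O(m^{-1/4}).\tag{10}$$
*The same holds with $B_j$ in place of $B(r)$.*

Regard $g_{x,t}=1(X\le x,T\le t)$ as a function of $(R,U)$. Let $g^\perp_{x,t}$ be its projection onto the subspace of $\mathcal H$ orthogonal to the coordinates of $B^\top\sigma$.

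**Theorem 1.** *Suppose (A1), (A2) and $H_0$ hold. Then $\mathbb T_m$ converges in distribution in $\ell^\infty([0,G+s]\times[0,G])$ to $\sqrt{\alpha_0}\,\mathbb G(\mathcal S^*g^\perp_{x,t})$, where $\mathbb G$ is the centred Gaussian process on $L_0^2$ with covariance $\langle h,h'\rangle$.*

**Proof.** Take $k=m$. Conditioning on the $R_j$ and computing a variance gives $m^{-1/2}S=\mathbb G_m(B^\top\sigma)+o_P(1)$. Inserting (10) into Lemma 4.1(b) yields
$$\sqrt m(\hat\theta_m-\theta_0)=\Big(\int_0^1B^\top IB\,dr\Big)^{-1}\mathbb G_m\big(\mathcal S^*(B^\top\sigma)\big)+o_P(1).\tag{11}$$
Let $\bar g$ be the projection of $g=g_{x,t}$ onto $\mathcal H$. Expanding $Q$ in (5) gives, uniformly in $(x,t)$,
$$\mathbb T_m(x,t)/\sqrt{\hat\alpha}=\mathbb G_m(\bar g)+m^{-1/2}\sum_j[g,\sigma](R_j)^\top\xi_j+o_P(1).$$
The functions $[g,\sigma](r)=1(\tau(r)\le t)\nabla_zQ(x-\tau(r)\mid\tau(r),v(r),\theta_0)$ have uniformly bounded variation. By (10) and (A.1), the sum may be replaced by an integral. With (11), the right side becomes $\mathbb G_m(\mathcal S^*g^\perp_{x,t})+o_P(1)$.

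The indicators $g_{x,t}$ have polynomial bracketing numbers, and so do their conditional expectations given $R$. The other parts of $\mathcal S^*g_{x,t}^\perp$ are either bounded and finite-dimensional, or functions of $r$ with uniformly bounded variation. The class is therefore Donsker. Finally, $\hat\alpha\to\alpha_0$ in probability. ∎

The term with $\kappa_r$ is the price of not knowing $F^T$. The next section removes it, together with the effect of $\hat\theta_k$.

### 4.3 Limit theorem for the pseudo-observations

**Lemma 4.3.** *The blocks of $\Sigma^{(j)}$ are $\tilde O(1/m)$. For two designs they differ by $\tilde O(\|d-d'\|/m)$.*

**Lemma 4.4.** *There is $\rho=\tilde O(m^{-1/2})$ with the following property. Under a law $P^\circ$, let $\zeta^\circ$ follow (7) for $d^\circ$. Given $\zeta^\circ$ and $u_{k+1},\dots,u_{j-1}$, let $u_j$ have density*
$$p_j^\circ=1+1(|e_j|\le\rho)\,e_j^\top\sigma_j^\circ,\qquad e_j:=\zeta_j^\circ-\eta_j^\circ(u).$$
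*Then the law of $u$ is within $\tilde O(m^{-1/2})$ of the uniform law in total variation. Moreover, w.h.p. all $|e_j|$ and $|\eta_j^\circ|$ are at most $\rho$.*

**Theorem 2.** *Suppose (A1) and (A2) hold and $m/\log m\le k<m$. There is an absolute constant $c_0$ such that, for all $\theta_0\in\Theta_0$ and all continuous $F^T$,*
$$d_{TV}\Big(\mathrm{Law}(\tilde U_{k+1},\dots,\tilde U_m),\ \mathrm{Unif}[0,1]^{m-k}\Big)\le C\,m^{-1/4}(\log m)^{c_0}.$$

Lemma 4.4 does not apply directly, because the design $d$ and the error $\xi$ come from the same data. The proof deals with this dependence.

**Proof.** Condition on $\mathcal F$, on the event of Lemma 4.1. Then $d$, $\xi$ and $\zeta^\circ$ are fixed. Let $P$ be the conditional law of $\tilde U$, with successive conditional densities $p_j$. Let $P'$ be the law with conditional densities $p_j^\circ$.

*Step 1: the predictors are close.* By Lemmas 3.1(c) and 4.3,
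$$\|\sigma_i-\sigma_i^\circ\|_\infty+m\,\|\Sigma^{(i)}_{ji}\sigma_i-\Sigma^{\circ(i)}_{ji}\sigma_i^\circ\|_\infty=\tilde O(m^{-1/2}+|T_i-t_i^\circ|).\tag{12}$$
Consider the summands of $\eta_j(u)-\eta_j^\circ(u)$ in (8). Each has Lebesgue integral zero, and $|p_i^\circ-1|\le C\rho$. By (12) and Lemma 4.1(a), their conditional means under $P'$ add up to $\tilde O(1/m)$. Their squared suprema add up to $\tilde O(m^{-3/2})$. Azuma's inequality gives $\rho'=\tilde O(m^{-3/4})$ such that $\max_j|\eta_j-\eta_j^\circ|\le\rho'$ with $P'$-probability $1-O(1/m)$. Define
$$\mathcal A_j:=\{|e_j|\le\rho,\ |\eta_j^\circ|\le\rho,\ |\eta_j-\eta_j^\circ|\le\rho'\}.$$
This event depends only on the coordinates before $j$.

*Step 2: the conditional densities are close.* On $\mathcal A_j$, the exception in step 3 of Algorithm 1 does not occur. The map $\bar U_j\mapsto\tilde U_j$ is an increasing bijection of $[0,1]$ with derivative $1+\eta_j^\top\sigma_j$. The preimage $\bar u$ of $u$ satisfies $\bar u=u+\tilde O(m^{-1/2})$. By (1),
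$$p_j(u)=\frac{1+\xi_j^\top\sigma_j(\bar u)+\tilde O(1/m)}{1+\eta_j^\top\sigma_j(\bar u)}=1+(\xi_j-\eta_j)^\top\sigma_j(u)+\tilde O(1/m).\tag{13}$$
Together with Lemma 4.1(c) and (12), this shows on $\mathcal A_j$ that
$$\|p_j-p_j^\circ\|_\infty\le w_j=\tilde O(m^{-3/4}+m^{-1/2}|T_j-t_j^\circ|).$$
By Lemma 4.1(a), $\sum_jw_j^2=\tilde O(m^{-1/2})$.

*Step 3: the laws are close.* Let $P''$ use $p_j$ on $\mathcal A_j$ and $p_j^\circ$ elsewhere. Since $p_j^\circ\ge1/2$, the chain rule for the Kullback-Leibler divergence gives $\mathrm{KL}(P''\|P')\le2\sum w_j^2$. Pinsker's inequality gives $d_{TV}(P'',P')\le(\sum w_j^2)^{1/2}$. The laws $P$ and $P''$ agree on $\mathcal A=\bigcap_j\mathcal A_j$, so $d_{TV}(P,P'')\le P''(\mathcal A^c)$. Hence
$$d_{TV}(P,P')\le P'(\mathcal A^c)+2\Big(\sum_jw_j^2\Big)^{1/2}.\tag{14}$$
Now average over $\mathcal F$. The average of $P'$ is the law of $u$ in Lemma 4.4. By that lemma and Step 1, the average of $P'(\mathcal A^c)$ is $\tilde O(m^{-1/2})$. The second term in (14) is $\tilde O(m^{-1/4})$. The event excluded at the start has probability $\tilde O(m^{-1/2})$. Lemma 4.4 and the triangle inequality finish the proof. ∎

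### 4.4 Computation of the critical value

---
**Algorithm 2:** Critical value at level $\beta$

1. Apply step 4 of Algorithm 1 to $m-k$ independent uniform variables.
2. Take the $(1-\beta)$-quantile of the resulting distribution.
---

This quantile depends only on $m-k$ and can be tabulated. By Theorem 2, the rejection probability is $\beta+\tilde O(m^{-1/4})$, uniformly in $\theta_0\in\Theta_0$ and $F^T$. The same holds for every other level-$\beta$ test of uniformity, including chi-square tests with a growing number of cells.

If $m-k\to\infty$, then $\mathbb K_m$ converges to the Kiefer process $\mathbb K$, which has covariance $(r\wedge r')(u\wedge u'-uu')$. Indeed, this holds for independent uniform variables (van der Vaart and Wellner, 1996, Theorem 2.12.1).

## 5 Distribution of the test statistic under alternatives

A *local alternative with score* $h\in L^2_0$ consists of $m$ i.i.d. observations whose density $p_m$, relative to a fixed null law, satisfies $\sqrt m(\sqrt{p_m}-1)\to h/2$ in $L^2$. The tangent space of $H_0$ is the closed subspace
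$$\mathcal T:=\Big\{b(r)+\sigma(r,u)^\top M(r)(b,\Delta):\ b\in L^2[0,1],\ \textstyle\int b=0,\ \Delta\in\mathbb R^p\Big\}.$$
To see this, take bounded $b$ and the solution $\delta$ of (9). Consider the null laws with parameter $\theta_0+\epsilon\Delta$ and birth distribution $F^T+\epsilon\,\delta\circ H$. By (2) and (9), the score of the age is $b$. The conditional score of $Y$ is $\sigma^\top(\delta,\Delta)$.

For $\varphi\in\mathcal H$, put $\varphi_j(u):=m\int_{(j-1)/m}^{j/m}\varphi(r,u)\,dr$ and $\mathbb W_m(\varphi):=m^{-1/2}\sum_{j>k}\varphi_j(\tilde U_j)$.

**Theorem 3.** *Suppose (A1) and (A2) hold and $m/\log m\le k=o(m)$.*

*(a) For each null law there is a linear map $\Pi:L^2_0\to\mathcal H$ with $\|\Pi h\|=\mathrm{dist}(h,\mathcal T)$, such that $\mathbb W_m(\varphi)=\mathbb G_m(\Pi^*\varphi)+o_P(1)$ for all $\varphi\in\mathcal H$.*

*(b) Under a local alternative with score $h$, $\mathbb K_m$ converges in distribution to $\mathbb K(r,u)+\int_0^r\int_0^u\Pi h$. The limiting power of the KS test exceeds $\beta$ if and only if $h\notin\mathcal T$.*

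*(c) For $h\notin\mathcal T$, the one-sided test based on $\mathbb W_m(\Pi h)$ has limiting power $\Phi(\Phi^{-1}(\beta)+\mathrm{dist}(h,\mathcal T))$. No test based on the original data, with asymptotic level $\beta$ along all local null sequences, has more.*

*(d) Under every fixed alternative in $H_1$, the KS test rejects with probability tending to one.*

Here $\Phi$ is the standard normal distribution function. The proof is in Appendix B.

## 6 Testing the exponential distribution

Let $f^X(x)=\lambda e^{-\lambda x}$ with $\lambda\in[\epsilon,1/\epsilon]$. We verify the assumptions for the two models of TW.

### 6.1 Independent truncation: Product copula

Here $q(y\mid t,z)=\lambda e^{-\lambda y}/(1-e^{-\lambda s})$. This is an exponential family with information $\mathrm{Var}(Y)>0$, so (A1) and (A2) hold. The conditional law determines $\lambda$, and then (2) determines $F^T$. Exponential lifespans with non-uniform births therefore violate the hypothesis tested by TW, whereas they satisfy $H_0$.

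### 6.2 Dependent truncation: FGM copula

For the Farlie-Gumbel-Morgenstern copula with $|\vartheta|\le1-\epsilon$,
$$f_\theta(x\mid v)=\lambda e^{-\lambda x}\{1+\vartheta(2e^{-\lambda x}-1)(1-2v)\},\qquad\theta=(\lambda,\vartheta),$$
so (A1) holds. At $v=0$, the conditional density on $[t,t+s]$ is proportional to
$$\pi(x)=(1-\vartheta)e^{-\lambda x}+2\vartheta e^{-2\lambda x}.$$
Distinct exponentials, and their products with $x$, are linearly independent on every interval. The smallest rate in $\pi$ therefore identifies $\lambda$, and the ratio $2\vartheta/(1-\vartheta)$ identifies $\vartheta$.

A null vector $(h_1,h_2)$ of the information satisfies $h_1\partial_\lambda\pi+h_2\partial_\vartheta\pi=h_3\pi$ for some $h_3$. The coefficient of $xe^{-\lambda x}$ gives $h_1=0$. The other coefficients give $-h_2=h_3(1-\vartheta)$ and $h_2=h_3\vartheta$, so $h_2=0$. Thus (A2) holds, including at $\vartheta=0$.

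## 7 Conclusion

The birth distribution can be removed from the hypothesis of TW, and the critical value can be freed from the model. A rejection then points to the lifespan distribution or to the copula.

The copula cannot be removed as well. Let $s<G$, and take any bounded density $h$ on $D$ and any lifespan density $f^X$ bounded below on $[0,G+s]$. Choose $\alpha>0$ with $\alpha\int h(x,t)\,dt\le f^X(x)$ for all $x$. Put $\alpha h$ on $D$, and for each $x$ spread the remaining mass uniformly over $\{t\in[0,G]:(x,t)\notin D\}$. This population has lifespan density $f^X$ and observed density $h$.

Assumption (A1) excludes copulas with singular corners, such as the Gaussian and Clayton copulas. We do not claim that the exponent $1/4$ is optimal. We have not studied small samples or re-analysed the enterprise data.

## Appendix A: Proofs of the lemmas

We use two published couplings.

- **Komlós et al. (1975, Theorem 3).** There is a Brownian bridge $\mathbb B$ such that $\|\sqrt m(\mathrm{id}-\Gamma_m)-\mathbb B\|_\infty\le Cm^{-1/2}\log m$ with probability $1-O(1/m)$.
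- **Zaitsev (1987), in the form given by Berthet and Mason (2006).** Let $S$ be a sum of independent centred vectors in $\mathbb R^p$ of norm at most one. For each $x>0$ there is a centred Gaussian $N$ with the same covariance and $P(|S-N|>x)\le C_pe^{-x/C_p}$.

### A.1 Proof of Lemma 3.1

Extend $a$ to $v>1$ by its value at $v=1$. In the recursion (3), $v_m$ is continuous in $\alpha$ and vanishes at $\alpha=0$. It is at least one at $\alpha=1$, because $a\ge1$. So a solution exists, and every solution has $\alpha\in(0,1]$ and $v_j\in[0,1]$.

Consider any system $\delta_j=m^{-1}\sum_{i\le j}(A_i\delta_{i-1}+\gamma a_i)+\omega_j$ with $\delta_0=0$ and $|A_i|\le C$. For $\gamma=0$, Gronwall's inequality gives $|\delta_j|\le C\|\omega\|_\infty$. For $\gamma=1$ and $\omega=0$, we have $\delta_j=(1+A_j/m)\delta_{j-1}+a_j/m$, so $|\delta_j|\le C$ and $\delta_m\ge c$. Exactly one $\gamma$ therefore gives $\delta_m=0$, and then $|\gamma|+|\delta_j|\le C\|\omega\|_\infty$. Absorbing the terms with $\Delta$ into $\omega$ proves the claims on (6).

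For (b), subtract (3) from the equation for $V_j$. By the mean value theorem, $V_j-v_j$ solves a system of the above type, with $\gamma=\alpha'-\alpha$ and forcing $O(e)$. This gives the first bound, and uniqueness in (3). Taylor's formula then shows that $V_j-v_j$ solves (6) with forcing $\omega+O(e^2)$.

For (c), apply (b) to the solution of (3) for $d'$, with forcing $O(\|d-d'\|)$. It follows that the coefficients of (6) for $d$ and $d'$ differ by $O(\|d-d'\|)$ on average. A solution for $d'$ thus solves (6) for $d$, with the forcing changed by $O(\|d-d'\|(\|\omega\|_\infty+|\Delta|))$.

For (d), let $j\le r_0m$. By (3) and (6), both $v_j$ and the first row of $B_j$ are $O(r_0)$. For a small constant $r_0$, (A2) and compactness give $B_j^\top I_jB_j\ge c\,\mathrm{Id}$. At least $ck$ indices $j\le k$ are of this kind. ∎

### A.2 Proof of Lemma 4.1

All statements hold w.h.p.

*Step 1: the ages.* We have $R_j-j/m=\tilde O(m^{-1/2})$ and $1-R_m=\tilde O(1/m)$. Each point of $[0,1]$ lies between $R_j$ and $j/m$ for only $\tilde O(\sqrt m)$ indices. Simultaneously for all $f$ of total variation at most $C$, therefore,
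$$\sum_j|f(R_j)-f(j/m)|=\tilde O(\sqrt m).\tag{A.1}$$
For $f=\tau$ this bounds $\sum_j|T_j-t_j^\circ|$, and hence the sum of squares.

The first coupling and integration by parts give
$$\omega(r)=m^{-1/2}\int_0^rv'\,d\mathbb B+\tilde O(1/m).\tag{A.2}$$
Write $\mathbb B(r)=W(r)-rW(1)$ with a Brownian motion $W$. Then $\int_0^rv'\,dW$ is a Brownian motion with a Lipschitz time change. Thus $\|\omega\|_\infty=\tilde O(m^{-1/2})$, and $\omega$ oscillates by $\tilde O(m^{-3/4})$ on intervals of length $\tilde O(m^{-1/2})$.

By the definition of $\omega$,
$$V_j=\frac{\alpha_0}m\sum_{i\le j}a(T_i,V_i,\theta_0)+\omega(R_j).$$
Replacing $V_i$ by $V_{i-1}$ in the sum costs $O(1/m)$, and replacing $V_m$ by one costs $\tilde O(1/m)$. For all $\theta$, Lemma 3.1(b) applied to the design $(T_1,\dots,T_m;\theta)$ gives
$$(V_j,\theta_0)-z_j(\theta)=L_j(\omega,\theta_0-\theta)+\tilde O(m^{-3/4})+O(|\theta-\theta_0|^2).\tag{A.3}$$

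*Step 2: the rate of $\hat\theta_k$.* Put $x=|\theta-\theta_0|$. By (A2) and compactness, $\|q(\cdot\mid t,0,\theta)-q(\cdot\mid t,0,\theta_0)\|_1\ge cx$. For $j\le r_0m$, (3) and Lemma 3.1(c) give $v_j(\theta)\le Cr_0$ and $|v_j(\theta)-v_j(\theta_0)|\le Cr_0x$. As $q$ has bounded second derivatives,
$$\|q(\cdot\mid T_j,z_j(\theta))-q(\cdot\mid T_j,z_j(\theta_0))\|_1\ge(c-Cr_0)x.$$
Fix a small $r_0$ and condition on the ages. Let $\ell(\theta)$ be the criterion (4) minus the true conditional log-likelihood of $Y_1,\dots,Y_k$. By (A.3), $V_j-v_j(\theta_0)=\tilde O(m^{-1/2})$. Pinsker's inequality gives $\mathbb E\ell(\theta)\le-ckx^2+\tilde O(1)$, while $\mathbb E\ell(\theta_0)=\tilde O(1)$.

The summands of $\ell$ are independent, $C$-Lipschitz in $\theta$ and bounded by $Cx+\tilde O(m^{-1/2})$. Hoeffding's inequality on a $1/m$-net of $\Theta$ gives $\ell-\mathbb E\ell=\tilde O(\sqrt m\,x+1)$ for all $\theta$. Since $\ell(\hat\theta_k)\ge\ell(\theta_0)$, we obtain $\Delta=\tilde O(m^{-1/2})$. With (A.3) and Lemma 3.1, this proves (a) and the first part of (b).

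*Step 3: the estimating equation.* The estimator is interior to $\Theta$, and $z_j(\theta)$ has derivative $B_j$ by Lemma 3.1(b). Hence $\sum_{j\le k}B_j^\top\sigma_j(\bar U_j)=0$.

Now evaluate $B_j,\sigma_j,I_j,\bar U_j,\xi_j$ at a fixed $\theta=\theta_0+\tilde O(m^{-1/2})$ in place of $\hat\theta_k$. Given the ages, the differences
$$B_j^\top\sigma_j(\bar U_j)-B_j^{\circ\top}\sigma_j^\circ(U_j)$$
are independent and of size $\tilde O(m^{-1/2}+|T_j-t_j^\circ|)$. By (1), their means are $B_j^\top I_j\xi_j+\tilde O(1/m)$. By Hoeffding's inequality, their centred sum is $\tilde O(m^{1/4})$. All terms are $C$-Lipschitz in $\theta$, so a $1/m$-net extends this to $\theta=\hat\theta_k$. Replacing $B_j^\top I_j$ by $B_j^{\circ\top}I_j^\circ$ costs $\tilde O(1)$ in total. This proves (b).

*Step 4: the Gaussian vector.* The values $v(j/m)$ satisfy (3) for $d^\circ$ with forcing $O(1/m)$. By Lemma 3.1(b), the step function with values $\alpha^\circ a_i^\circ$ is within $O(1/m)$ of $v'$ in $L^1$, and so within $O(m^{-1/2})$ in $L^2$. Put $\varepsilon_i=\sqrt m\{W(i/m)-W((i-1)/m)\}$, with mean $\bar\varepsilon$. Then (A.2) gives
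$$\omega(j/m)=\frac{\alpha^\circ}m\sum_{i\le j}a_i^\circ(\varepsilon_i-\bar\varepsilon)+\tilde O(1/m).$$
The term with $\bar\varepsilon$ is absorbed by $\gamma$ in (6) and does not affect $L_j^\circ$.

The second coupling gives $N\sim\mathcal N(0,J^\circ)$ with $S-N=\tilde O(1)$. We construct $W$ from the $R_j$, and $N$ from $U_1,\dots,U_k$, using independent auxiliary variables. This gives the required independence. Define $\zeta^\circ$ by (7). Comparing (7) with (b), and using $J^\circ\ge ck\,\mathrm{Id}$, proves (c). ∎

### A.3 Proof of Lemma 4.2

The argument of A.1 also solves (9). For $\Delta=0$, variation of constants gives
$$\delta(r)=\omega(r)+c_1(r)\omega(1)+\int_0^1c_2(r,y)\omega(y)\,dy$$
with bounded $c_1,c_2$. The first coordinate of $\kappa_r(x)$ is thus $v'(x)\{1(x\le r)+c_1(r)+\int_x^1c_2(r,y)\,dy\}$, and the others vanish. This gives the bounds. A constant $b$ is absorbed by $\gamma$, so $\kappa_r$ is centred. For the forcing $\omega$ of Section 4.1, Fubini's theorem gives $\sqrt m(\delta(r),0)=-\mathbb G_m(\kappa_r)$.

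For any forcing, $\delta-\omega$ is Lipschitz with constant $C(\|\omega\|_\infty+|\Delta|)$. The coefficients of (6) and (9) differ by $O(\|d-d^\circ\|+1/m)$ in $L^1$. So the values $\delta(j/m)$ solve (6) with a perturbed forcing, and Lemma 3.1(a) gives
$$|L_j(\omega,\Delta)-(\delta(j/m),\Delta)|\le C\Big(\|d-d^\circ\|+\frac1m\Big)(\|\omega\|_\infty+|\Delta|)+C\sup_{|r-r'|\le1/m}|\omega(r)-\omega(r')|.\tag{A.4}$$
Together with Lemma 4.1 and the oscillation bound in A.2, this proves both versions of (10). ∎

### A.4 Proof of Lemma 4.3

In (7), $\mathrm{Cov}(\omega_i,\omega_l)=\alpha^2m^{-2}\sum_{j\le i\wedge l}a_j^2$. This is $O(1/m)$, and so is its Lipschitz constant in the design. By Lemma 3.1, the linear map $\omega\mapsto\zeta$ at $N=0$ has maximum-norm bound and Lipschitz constant $\tilde O(1)$. The vector $N$ contributes $B_iJ^{-1}B_l^\top$ to $\Sigma_{il}$, with size and Lipschitz constant $\tilde O(1/m)$. This proves both claims for $\Sigma$.

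Since $0\le\Sigma^{(j)}\le\Sigma$, the blocks of $\Sigma^{(j)}$ are $\tilde O(1/m)$. With primes for the second design, the resolvent identity gives
$$\Sigma^{(j)}-\Sigma'^{(j)}=(\mathrm{Id}-\Sigma^{(j)}\mathbf I_j)(\Sigma-\Sigma')(\mathrm{Id}-\mathbf I_j'\Sigma'^{(j)})+\Sigma^{(j)}(\mathbf I_j'-\mathbf I_j)\Sigma'^{(j)}.$$
The outer factors of the first term have absolute row and column sums $\tilde O(1)$. Also $\sum_i\|I_i-I_i'\|\le Cm\|d-d'\|$. The claim follows. ∎

### A.5 Proof of Lemma 4.4

Drop the superscript $\circ$, except on $P^\circ$. Fix $u$ and start from $\mathcal N(0,\Sigma)$. For $j=k+1,\dots,m$, multiply the current law of $\zeta$ by
$$\exp\{e_j^\top\sigma_j(u_j)-\tfrac12e_j^\top I_je_j\}/Z_j,$$
where $Z_j$ normalizes. Completing the square shows by induction that the law after step $j$ is $\mathcal N(\mu^{(j)},\Sigma^{(j)})$, with
$$\mu^{(j)}=\sum_{k<i\le j}\Sigma^{(i)}_{\cdot i}\sigma_i(u_i)=\sum_{k<i\le j}\Sigma^{(j)}_{\cdot i}\{\sigma_i(u_i)+I_i\eta_i\}.\tag{A.5}$$
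The induction uses $\mu_j^{(j-1)}=\eta_j$, so that $e_j$ is centred before step $j$, with covariance $P_j:=\Sigma^{(j-1)}_{jj}$. The second form in (A.5) results from applying all factors at once. Moreover,
$$Z_j=\det(\mathrm{Id}+P_jI_j)^{-1/2}\exp\{\tfrac12\sigma_j^\top(\mathrm{Id}+P_jI_j)^{-1}P_j\sigma_j\}.$$

Let $P^*$ be the law under which $u$ is uniform and, given $u$, $\zeta\sim\mathcal N(\mu^{(m)},\Sigma^{(m)})$. Under $P^*$, both $\eta_j$ and $\mu_j^{(m)}$ are sums of independent centred terms of size $\tilde O(1/m)$. By Hoeffding's inequality and Gaussian tails, there is $\rho=\tilde O(m^{-1/2})$ such that $\mathcal B=\{\text{all }|e_j|,|\eta_j|\le\rho\}$ has $P^*(\mathcal B^c)=O(1/m)$.

On $\mathcal B$, Taylor's formula gives $\log(dP^*/dP^\circ)=\Lambda+\tilde O(m^{-1/2})$, where
$$\Lambda=\frac12\sum_j1(|e_j|\le\rho)\,\mathrm{tr}\big[(e_je_j^\top-P_j)(\sigma_j(u_j)\sigma_j(u_j)^\top-I_j)\big].$$
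Each summand is $\tilde O(1/m)$ and has Lebesgue integral zero in $u_j$. Under $P^\circ$, its mean given $\zeta$ and the past is therefore $\tilde O(m^{-3/2})$. Azuma's inequality gives $\mathbb E^\circ e^{|\Lambda|}=1+\tilde O(m^{-1/2})$. Hence
$$d_{TV}(P^*,P^\circ)\le P^*(\mathcal B^c)+\mathbb E^\circ\big[1_{\mathcal B}(dP^*/dP^\circ-1)_+\big]=\tilde O(m^{-1/2}).$$
Both claims follow. ∎

## Appendix B: Proof of Theorem 3

*The operator.* On $L^2[0,1]\times\mathbb R^p$, put $\Omega(0)(b,\Delta):=(b,0)$ and $\Omega(r):=\Omega(0)+\int_0^rM^*IM\,dy$. This operator is the identity plus a compact operator. It is injective for $r>0$, since $B^\top IB\ge c\,\mathrm{Id}$ near zero. So $\Omega(r)^{-1}$ exists and is continuous on $(0,1]$.

For $h\in L_0^2$ and $f=\mathcal Sh$, the vector $x_r:=\Omega(r)^{-1}\int_0^rM^*[f,\sigma]\,dy$ minimizes
$$\|b'\|^2+\int_0^r\!\!\int_0^1\{f(y,u)-\sigma(y,u)^\top M(y)x\}^2\,du\,dy$$
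over $x=(b',\Delta')$. Call the minimum $E(r)$, and define
$$\Pi h(r,u):=f(r,u)-\sigma(r,u)^\top M(r)x_r.$$
For $r<r'$, the increment $E(r')-E(r)$ lies between the values of $\int_r^{r'}\!\int(f-\sigma^\top Mx)^2$ at $x=x_{r'}$ and at $x=x_r$. Summing over fine partitions gives $E(1)-E(\epsilon)=\int_\epsilon^1\!\int(\Pi h)^2$. Also $E(\epsilon)\le\int_0^\epsilon\!\int f^2\to0$. Thus $\|\Pi h\|^2=E(1)$.

The optimal $b'$ is centred. For centred $b'$, the criterion at $r=1$ is the squared distance from $h=b+g$ to the element of $\mathcal T$ indexed by $(b+b',\Delta')$. So $E(1)=\mathrm{dist}(h,\mathcal T)^2$.

*The expansion in (a).* By Theorem 2 and Chebyshev's inequality, $\limsup P(|\mathbb W_m(\varphi)|>x)\le\|\varphi\|^2/x^2$. It therefore suffices to treat the dense set of Lipschitz $\varphi$ that vanish for $r\le\epsilon$, for some $\epsilon>0$.

By (14), the event $\mathcal A$ has probability tending to one. On $\mathcal A_j$, (13) holds and $\tilde U_j-U_j=\tilde O(m^{-1/2})$. Let $\psi_j$ be $\mathcal F$-measurable, uniformly bounded and Lipschitz functions with values in a Hilbert space. Doob's inequality gives
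$$\max_l\Big\|m^{-1/2}\sum_{k<j\le l}\Big\{\psi_j(\tilde U_j)-\psi_j(U_j)-\int\psi_j\sigma_j^\top du\,(\xi_j-\eta_j)\Big\}\Big\|=o_P(1).\tag{B.1}$$

Let $M_j(b,\Delta)$ be $L_j$ with forcing $\big(\alpha\sum_{i\le l}a_i\int_{(i-1)/m}^{i/m}b\big)_l$. Put $F:=m^{-1/2}\sum_{j\le k}B_j^\top I_jM_j$ and
$$\Omega_l:=\Omega(0)+F^*J^{-1}F+m^{-1}\sum_{k<j\le l}M_j^*I_jM_j.$$
In (7), $\sqrt m\,\zeta_j=M_jx$ and $N=-Fx$, where $x=(b,\sqrt m\Delta)$ and $b$ is the step function with values $\sqrt m\,\varepsilon_i$. On the space of such $x$, the precision operator is $\Omega_k$. Hence $m\Sigma^{(l)}_{ij}=M_i\Omega_l^{-1}M_j^*$.

We have $\|F^*J^{-1}F\|\le Ck/m\to0$. With (A.4), it follows that $M_l-M(l/m)$ and $\Omega_l-\Omega(l/m)$ are uniformly $o_P(1)$. Now use (A.5), and (B.1) with $\psi_j=M_j^*\sigma_j$. Uniformly in $l\ge\epsilon m$,
$$\sqrt m\,\eta_l=M_l\Omega_{l-1}^{-1}\,m^{-1/2}\sum_{k<j<l}M_j^*\{\sigma_j(U_j)+I_j\xi_j\}+o_P(1).$$
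Insert (10), with $B_j\Delta=M_j(0,\Delta)$. The contribution of $\Delta$ to $\sqrt m(\xi_l-\eta_l)$ is
$$M_l\Omega_{l-1}^{-1}F^*J^{-1}F(0,\sqrt m\Delta).$$
It is $O_P(\sqrt{k/m})$, since $\Delta=O_P(k^{-1/2})$ by Lemma 4.1(b). With $r=l/m$, we obtain that $\sqrt m(\xi_l-\eta_l)$ equals
$$\chi_m(r):=-\mathbb G_m(\kappa_r)-M(r)\Omega(r)^{-1}\Big\{\mathbb G_m(1_{[0,r]}M^*\sigma)-\int_0^rM^*I\,\mathbb G_m(\kappa_y)\,dy\Big\},$$
up to errors whose mean absolute value over $l\ge\epsilon m$ is $o_P(1)$. Here the replacement of $m^{-1/2}\sum M_j^*\sigma_j(U_j)$ by $\mathbb G_m(1_{[0,r]}M^*\sigma)$ is justified because the difference is centred given the ages, with conditional second moment uniformly $o_P(1)$.

Applying (B.1) with $\psi_j=\varphi_j$ now gives
$$\mathbb W_m(\varphi)=\mathbb G_m(\varphi)+\int_\epsilon^1[\varphi,\sigma](r)^\top\chi_m(r)\,dr+o_P(1).$$
The leading terms equal $\mathbb G_m$ of a fixed function. To identify it, replace $\mathbb G_m$ by $\langle\cdot,h\rangle$. Then $\chi_m(r)$ becomes $-\langle\kappa_r,b\rangle-M(r)x_r$, and the whole expression becomes $\langle\varphi,\Pi h\rangle$. So the function is $\Pi^*\varphi$.

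*Parts (b) and (c).* The log-likelihood ratio of a local alternative is $\mathbb G_m(h)-\|h\|^2/2+o_P(1)$. By (a) and Le Cam's third lemma, $\mathbb W_m(\varphi)$ acquires the drift $\langle\varphi,\Pi h\rangle$. Its limiting variance remains $\|\varphi\|^2$. Taking $\varphi(r',u')=1(r'\le r)\{1(u'\le u)-u\}$ gives the finite-dimensional limits of $\mathbb K_m$. Tightness follows from contiguity.

If $h\in\mathcal T$, the drift vanishes. Otherwise, let $c_\beta$ be the limiting critical value and $Z=\int\Pi h\,d\mathbb K$. By Anderson's inequality, $\pi(z)=P(\|\mathbb K\|\le c_\beta\mid Z=z)$ is even and nonincreasing in $|z|$. It is not constant, as it tends to zero at infinity. By the Cameron-Martin formula and Chebyshev's association inequality, the limiting acceptance probability is
$$\frac{\mathbb E[\pi(Z)\cosh Z]}{\mathbb E\cosh Z}<\mathbb E\pi(Z)=1-\beta.$$

Next, $\mathbb W_m(\Pi h)/\|\Pi h\|$ converges to $\mathcal N(\|\Pi h\|,1)$, which gives the power in (c). For any test, apply the Neyman-Pearson lemma against a local null sequence with score $h_0\in\mathcal T$. It bounds the limiting power by $\Phi(\Phi^{-1}(\beta)+\|h-h_0\|)$. The scores of such sequences are dense in $\mathcal T$, and (c) follows.

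*Part (d).* Let $H$ and $\tau$ belong to the alternative. For each $\theta$, the intermediate value argument of A.1 gives a solution of $v_\theta'=\alpha a(\tau,v_\theta,\theta)$ with $v_\theta(0)=0$ and $v_\theta(1)=1$. By (2), the null law with parameters $(\theta,v_\theta\circ H)$ has age distribution $H$.

As in Step 1 of A.2, the values $v_\theta(R_j)$ satisfy (3) with a forcing that is $o_P(1)$ uniformly in $\theta$. Hence $\sup_{\theta,j}|v_j(\theta)-v_\theta(R_j)|=o_P(1)$. By Lemma 3.1(c), $\theta\mapsto v_\theta$ is then Lipschitz.

Let $\nu_\theta$ be the law of $(R,Q(Y\mid T,v_\theta(R),\theta))$. Under $H_1$, no $\nu_\theta$ is uniform on the unit square. By compactness, their bounded-Lipschitz distances from the uniform law have a positive lower bound.

Recall that $|\tilde U_j-\bar U_j|\le m^{-1/4}$ and $k=o(m)$. By the uniform law of large numbers, the empirical law of $((j-k)/(m-k),\tilde U_j)_{j>k}$ is within $o_P(1)$ of $\nu_{\hat\theta_k}$. Its distribution function therefore stays away from $ru$ in supremum norm. Thus $\|\mathbb K_m\|\to\infty$ in probability, while the critical values stay bounded. ∎
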